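# COST SCALING FOR THE VALUATED INDEPENDENT ASSIGNMENT PROBLEM: A SUBCUBIC ALGORITHM, AND NEARLY OPTIMAL QUERY COMPLEXITY FOR SMALL RANK

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the independent assignment problem with valuated matroids of rank $r$ on both sides, which is equivalent to valuated matroid intersection. The data are integers bounded by $C$, and each valuated matroid is given by a value oracle and one base. On $n$ vertices, a deterministic algorithm finds an optimum with $O(nr^{3/2}\log n\log(rC))$ queries. A variant computes a Walrasian equilibrium for $m$ buyers with integer gross substitutes valuations on $k$ items with $O(mk+k^{5/2}\log(kC))$ queries. Our main result is a Las Vegas algorithm for valuated matroid intersection on $n$ elements that makes $(nr+r^5)\log^{O(1)}(nC)$ queries in expectation. For $n\ge r^4$ this is optimal up to the polylogarithmic factor. It rests on a new theorem about two bases that are nearly optimal for many price vectors at once.

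## 1. Introduction

The independent assignment problem of Iri and Tomizawa [11] was extended by Murota [14] to the valuated matroids of Dress and Wenzel [4]. The extension is equivalent to maximizing the sum of two valuated matroids. It contains weighted matroid intersection and, by [7], the allocation of indivisible goods among buyers with gross substitutes valuations.

For ordinary matroids, Fujishige and Zhang [8] combined an auction with successive shortest paths, following Orlin and Ahuja [16], and obtained the bound $O(\sqrt r\,n^2\log(rC))$. See also Shigeno and Iwata [20], and the recent improvements in query complexity by Tu [21] and by Ene and Nguyen [5]. These improvements test many exchanges with one rank or independence query, which a value oracle cannot do. For valuated matroids, the best bound we know is the $O(nr^2)$ queries of Murota's augmenting algorithm. For Walrasian equilibria it is the $mk+\tilde O(k^3)$ queries of Paes Leme and Wong [17], who ask for an improvement. Both of these bounds are strongly polynomial, whereas ours depend on $\log C$.

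Maximizing a *single* valuated matroid already takes $\Omega(nr)$ queries when $n\geq 2r$. How much more does a second one cost? We give two answers for integer data.

- The extra factor is at most $\sqrt r$, up to logarithms (Theorem 5.3). This also gives the bound for Walrasian equilibria (Theorem 5.4). The algorithm is an adaptation of [8].
- For $n\ge r^4$ and randomized algorithms, the extra factor is polylogarithmic in $nC$ (Theorems 8.2 and 8.3).

The second answer needs a different method. Evaluating the price of one element costs about $r$ queries, so we can afford only polylogarithmically many evaluations per element. Yet the algorithm passes through more than $r$ price vectors. We therefore *predict* the price of each element from that of an element of a fixed base, and inspect it only when the prediction fails. Theorem 4.1 shows that elements with unpredictable prices can be neglected. For $n$ close to $r$, a gap of $\sqrt r$ remains between our bounds.

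Several tools are borrowed. Lemma 4.3 is a real-valued version of Razborov's argument on submodular complexity measures [19], and its use around an average point was suggested by Berkowitz's slice functions [2]. The predictions follow the halving algorithm [13]. The data structure of Lemma 2.3 is the sparsification tree of [6]. The growth of a small subproblem by violated elements goes back to Clarkson [3]; Assadi [1] and Quanrud [18] used it for approximate matching and matroid intersection.

Sections 2–4 contain the preliminaries, the problem and the structure theorem. Section 5 treats the deterministic algorithm. Sections 6 and 7 describe the randomized one, and Section 8 bounds its complexity. Arithmetic on real numbers has unit cost, and logarithmic factors are taken to be at least one.

## 2. Preliminaries from Valuated Matroid Theory

A *valuated matroid* of rank $r$ on a finite set $E$ is a map $\omega:2^E\to\mathbf R\cup\{-\infty\}$ with the following properties. The sets of finite value, called *bases*, exist and have $r$ elements. For bases $X,Y$ and $e\in X-Y$, some $f\in Y-X$ satisfies

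$$\omega(X)+\omega(Y)\le\omega(X-e+f)+\omega(Y+e-f).\tag{2.1}$$

For $x\in\mathbf R^E$ write $x(X)=\sum_{e\in X}x(e)$ and $\hat\omega(x)=\max_X\{\omega(X)+x(X)\}$. A base attaining the maximum is an *$x$-maximizer*. We use three known facts [4], [15].

- **(V1)** A base is an $x$-maximizer if and only if no single exchange improves it.
- **(V2)** The $x$-maximizers are the bases of a matroid.
- **(V3)** $\hat\omega$ is convex and submodular on $\mathbf R^E$, and $\hat\omega(x+\lambda\mathbf 1)=\hat\omega(x)+r\lambda$.

Loops, that is, elements in no base, can be found with $O(r|E|)$ queries from a known base. We assume that there are none.

**Lemma 2.1:** *Let $X$ be an $x$-maximizer and let $x'$ differ from $x$ only at $e$. Then $X$, or a base obtained from it by one exchange involving $e$, is an $x'$-maximizer.*

**Proof:** Let $Y$ be an $x'$-maximizer. A base that agrees with $X$ at $e$ is no better than $X$ under $x'$, so assume that $Y$ does not. By (2.1), swapping $e$ with some $f$ between $X$ and $Y$ gives bases $X',Y'$ of at least the same total value. Now $Y'$ agrees with $X$ at $e$. Hence $X'$ is at least as good as $Y$. □

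The *closure* of a base $G$ with prices $p\in\mathbf R^G$ is the vector $\alpha$ equal to $p$ on $G$ and given elsewhere by

$$\alpha(e)=\min_{b\in G}\{\omega(G)+p(b)-\omega(G-b+e)\}.\tag{2.2}$$

Such vectors are called *closed*. One entry costs $O(r)$ queries.

**Lemma 2.2:** *(i) $G$ is an $\alpha$-maximizer. (ii) If $p$ is defined on $Q\supseteq G$ and $G$ maximizes $\omega+p$ among the bases in $Q$, then $\alpha\ge p$ on $Q$. (iii) For every base $X$ and element $e$, some $b\in X$ satisfies*
$$\omega(X-b+e)+\alpha(e)\ge\omega(X)+\alpha(b).$$

**Proof:** Parts (i) and (ii) follow from (V1) and (2.2). In (iii), take $b=e$ if $e\in X$. Otherwise, (2.2) shows that $e$ lies in an $\alpha$-maximizer $Y$. Apply (2.1) to $Y$, $X$ and $e$. □

**Lemma 2.3:** *Let $|E|\le n$ and let one base be known. A set $S\subseteq E$ with weights $o$ can be maintained under insertions and deletions, with $O(r\log n)$ queries each, together with a set $I\subseteq S$ of at most $r$ generators such that:*

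*(i) if $S$ contains a base, then $I$ maximizes $\omega+o$ among the bases in $S$;*

*(ii) for every closed $\alpha$, the minimum of $\alpha-o$ over $S$ is attained in $I$.*

*Each update creates at most one new generator.*

**Proof:** Add a parallel copy $\tilde B$ of the known base, with infinitely negative weights, and break ties by a fixed infinitesimal perturbation. Let $J(S)$ be the unique best base in $S\cup\tilde B$, and put $I=J(S)\cap S$. Part (i) is clear.

If $e\in S'\subseteq S$ and $e\in J(S)$, then $e\in J(S')$. Otherwise (2.1), applied to $J(S)$ and $J(S')$, would contradict uniqueness. Take a balanced binary tree with leaf set $E$, and store $J$ for the part of $S$ below each node. The base at a node lies in the union of the two bases at its children and $\tilde B$. By Lemma 2.1, an update changes it by at most one exchange involving the updated element. We therefore spend $O(r)$ queries at each of $O(\log n)$ nodes.

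For (ii), let $e\in S-I$ and take $b$ from Lemma 2.2(iii) with $X=J(S)$. Optimality gives $\omega(X-b+e)+o(e)\le\omega(X)+o(b)$. Hence $b\notin\tilde B$ and $\alpha(e)-o(e)\ge\alpha(b)-o(b)$. □

## 3. The Problem and Its Approximate Optimality

A network consists of a bipartite graph $(V^+,V^-;A)$, arc weights $w$, and valuated matroids $\omega^\pm$ of rank $r$ on $V^\pm$. All finite data are integers in $[-C,C]$, and one base of each $\omega^\pm$ is given. Of several parallel arcs only the heaviest matters.

A *partial assignment* is a triple $(B^+,M,B^-)$ of two bases and a matching $M$ between subsets of them. Unmatched vertices of $B^+$ are *sources*, and those of $B^-$ are *sinks*. If $|M|=r$, the triple is an *assignment*, of value $\omega^+(B^+)+w(M)+\omega^-(B^-)$. We seek an assignment of maximum value. *Valuated matroid intersection* is the case in which $V^\pm$ are copies of one set $E$, joined by the identity matching with weight zero.

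For a potential $(x,y)\in\mathbf R^{V^+}\times\mathbf R^{V^-}$, the *slack* of $a=(u,v)$ is $s(a)=x(u)+y(v)-w(a)$. Every assignment has value at most

$$\hat\omega^+(x)+\hat\omega^-(y)-s(M).\tag{3.1}$$

A partial assignment is *$\delta$-optimal* for $(x,y)$ if $B^+$ is an $x$-maximizer, $B^-$ is a $y$-maximizer, $s\ge0$ on $A$, and $s\le\delta$ on $M$. By (3.1), a $\delta$-optimal assignment is optimal when $r\delta<1$.

The *auxiliary network* has the following arcs:

- each $a\in A$, of length $s(a)$;
- the reverse of each $a\in M$, of length $-s(a)$;
- an arc $(u,u')$ for each base $B^+-u+u'$;
- an arc $(v',v)$ for each base $B^--v+v'$.

The length of an exchange arc is the resulting decrease of $\omega^++x$ or $\omega^-+y$. By (V1), 0-optimality means that all lengths are nonnegative. Replacing $(x,y)$ by $(x+d,y-d)$ adds $d(\text{tail})-d(\text{head})$ to each length.

**Theorem 3.1** (Murota [14])**:** *Every optimal assignment is 0-optimal for some potential.* □

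To guarantee feasibility, we join the two given bases by $r$ extra arcs of weight $-(2r+4)C$. An optimal assignment uses one of them only if the original network has no assignment.

## 4. Further Properties of Valuated Matroids

In [8, Lemma 4.4] the elements of two bases are paired by a common transversal. We need partners that respect many price vectors simultaneously.

Put $\gamma_X(x)=\hat\omega(x)-\omega(X)-x(X)\ge0$. Fix a base $B$ and vectors $\alpha_1,\dots,\alpha_T\in\mathbf R^E$, and define

$$\operatorname{dev}(e)=\min_{b\in B,\ c\in\mathbf R}\ \sum_{t=1}^T|\alpha_t(e)-\alpha_t(b)-c|.\tag{4.1}$$

**Theorem 4.1:** *There is a number $\Gamma=O(\log^8(2rT))$, depending only on $r$ and $T$, such that every base $X$ satisfies*
$$\sum_{e\in X}\operatorname{dev}(e)\le\Gamma\sum_{t=1}^T\big(\gamma_B(\alpha_t)+\gamma_X(\alpha_t)\big).$$

Fix $X$ and put $g=\gamma_B+\gamma_X$. By (V3), $g$ is nonnegative, convex, submodular and invariant under adding constants. Since $\gamma_B(x)-\gamma_X(x)=\omega(X)-\omega(B)+x(X)-x(B)$, we have

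$$(x-x')(X)-(x-x')(B)\le g(x)+g(x')\qquad(x,x'\in\mathbf R^E).\tag{4.2}$$

Let $\tau(t)=(-1)^{\lfloor t\rfloor}\operatorname{dist}(t,\mathbf Z)$. Functions of a real variable are applied to vectors entrywise.

**Lemma 4.2:** *For $m,d\in\mathbf R^E$, $\nu>0$ and $\theta\in\mathbf R$, the vector $\psi=\tau(\nu d+\theta)/\nu$ satisfies*
$$g(m+\psi)+g(m-\psi)\le g(m+d)+g(m-d).$$

**Proof:** The function $\Phi(d)=g(m+d)+g(m-d)$ is unchanged when $d$ is negated or a constant is added to it. Submodularity gives $\Phi(|d|)\le\Phi(d)$. So it suffices to obtain $\psi$ from $d$ by these three operations.

We have $\tau(t)=\operatorname{dist}(t+\frac12,2\mathbf Z)-\frac12$. On a bounded set, $\operatorname{dist}(t,2^j\mathbf Z)=|t|$ for large $j$. Finally,
$$\operatorname{dist}(t,2^{j-1}\mathbf Z)=2^{j-2}-\big|\operatorname{dist}(t,2^j\mathbf Z)-2^{j-2}\big|.$$
Descend to $j=1$, scaling all constants by $1/\nu$. □

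**Lemma 4.3:** *Let $f\ge0$ be submodular on $\mathbf R^E$. Let $\psi_1,\dots,\psi_s$ have no zero entries and satisfy $f(\psi_i)+f(-\psi_i)\le\Lambda$. Put $\kappa=\min_i|\psi_i|$. If $\sigma:E\to\{\pm1\}$ depends only on the sign pattern of $(\psi_1(e),\dots,\psi_s(e))$, then $f(\sigma\kappa)\le4s\Lambda$.*

**Proof:** Note that $f(x\vee x')$ and $f(x\wedge x')$ are at most $f(x)+f(x')$. Also $f(|\psi_i|)+f(-|\psi_i|)\le\Lambda$.

Let $Z_i$ be $\min_{j\le i}|\psi_j|$ multiplied by independent uniform signs, one for each sign pattern of $\psi_1,\dots,\psi_i$. We claim that $\mathbf E f(Z_i)\le i\Lambda$. This holds for $i=1$, since $Z_1$ is uniform among $\pm\psi_1,\pm|\psi_1|$.

For $i>1$, let $Z,Z'$ be independent copies of $Z_{i-1}$, and write $\psi=\psi_i$. Take $Z$ where $\psi>0$ and $Z'$ where $\psi<0$, and clip the result to $[-|\psi|,|\psi|]$. This is a copy of $Z_i$, and it equals both

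$$(Z\wedge\psi)\vee(Z'\wedge-\psi)\vee(-|\psi|)\quad\text{and}\quad(Z\vee-\psi)\wedge(Z'\vee\psi)\wedge|\psi|.$$

Add the two resulting bounds. Since $Z$ and $Z'$ have the same distribution,

$$2\mathbf Ef(Z_i)\le\sum_{\pm}\mathbf E\big[f(Z\wedge\pm\psi)+f(Z\vee\pm\psi)\big]+\Lambda\le2\mathbf Ef(Z)+2\Lambda.$$

This proves the claim. Finally,
$$\sigma\kappa=(Z_s\wedge\sigma Z_s)\vee(-Z_s\wedge-\sigma Z_s),$$
and each of the four vectors on the right is distributed as $Z_s$. □

**Proof of Theorem 4.1:** Put $K=\sum_tg(\alpha_t)$, $q=\lceil2\log_2T\rceil$ and $s=\lceil16(q+1)\ln(2r)\rceil$. Fix $\rho>0$. Independently for $i=1,\dots,s$, make the following choices.

- Choose $k$ uniformly from $\{1,2,4,\dots,2^q\}$.
- Let $x_i$ and $x_i'$ each be the average of $k$ independent uniform samples from $\alpha_1,\dots,\alpha_T$. Put $m_i=(x_i+x_i')/2$ and $d_i=(x_i-x_i')/2$.
- Choose $\nu\in(0,1/\rho]$ and $\theta\in[0,1)$ uniformly, and put $\psi_i=\tau(\nu d_i+\theta)/\nu$.

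Let $m$ be the average of the $m_i$ and let $f(d)=g(m+d/s)$. The point $m\pm\psi_i/s$ is the average of $m_i\pm\psi_i$ and the other $m_j$. Convexity and Lemma 4.2 give

$$f(\psi_i)+f(-\psi_i)\le\Lambda:=\frac1s\sum_j\big(g(x_j)+g(x_j')\big),\qquad\mathbf E\Lambda\le 2K/T.$$

Let $U$ be the set of elements whose sign pattern does not occur in $B$. Apply Lemma 4.3 twice: with $\sigma=1$ exactly on $U$, and with $\sigma\equiv-1$. The two vectors $\sigma\kappa$ differ by $2\kappa$ on $U$ and agree elsewhere. Thus (4.2) yields

$$\kappa(X\cap U)\le4s^2\Lambda.\tag{4.3}$$

Now suppose that $\operatorname{dev}(e)>\lambda:=2T(2q+1)\rho$, and fix $b\in B$. Put $D_t=\alpha_t(e)-\alpha_t(b)$ and $\xi=(D_t-D_{t'})/2$ for independent uniform $t,t'$. Then $\mathbf E|\xi|\ge\operatorname{dev}(e)/(2T)>(2q+1)\rho$.

Some $k\in\{1,2,\dots,2^q\}$, a power of two, satisfies $\Pr[|\xi|\ge k\rho]\ge1/k$. Otherwise $|\xi|<2^q\rho$ always, because every atom has probability at least $T^{-2}$. We would then have
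$$\mathbf E|\xi|\le\rho+\sum_{j<q}2^{j+1}\rho\,2^{-j}=(2q+1)\rho.$$

Given this $k$, the difference $d_i(e)-d_i(b)$ is the average of $k$ independent copies of $\xi$. With probability at least $1/2$, one copy has absolute value at least $k\rho$. By symmetry of the signs, the sum is then at least as large in absolute value with probability at least $1/2$. Therefore
$$\Pr\big[|d_i(e)-d_i(b)|\ge\rho\big]\ge\frac1{4(q+1)}.$$

On this event, $t=\nu|d_i(e)-d_i(b)|$ is uniform on an interval $(0,a]$ with $a\ge1$. Given $t$, the signs of $\psi_i(e)$ and $\psi_i(b)$ differ with probability $\operatorname{dist}(t,2\mathbf Z)$. The mean of this probability is at least $\lfloor a\rfloor/(2a)\ge1/4$.

Each index $i$ thus separates $e$ from $b$ with probability at least $1/(16(q+1))$. A union bound over $b$ gives $\Pr[e\in U]\ge1/2$.

Moreover, $|\psi_i(e)|$ is at least $\rho$ times a uniform variable on $[0,\frac12]$. So $\kappa(e)\ge\rho/(8s)$ with probability at least $3/4$. Hence $e$ contributes at least $\rho/(32s)$ to the expectation of the left side of (4.3). We obtain

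$$|\{e\in X\mid\operatorname{dev}(e)>\lambda\}|\le\frac{256s^3K}{T\rho}=\frac{512(2q+1)s^3K}{\lambda}.$$

This holds for every $\lambda>0$. The $j$-th largest deviation in $X$ is therefore at most $512(2q+1)s^3K/j$. Summing over $j\le r$, we may take $\Gamma=512(2q+1)s^3(1+\ln r)$. □

## 5. Cost Scaling by Auction and Shortest Paths

Let $n=|V^+|+|V^-|$ and $L=\lceil\sqrt r\rceil$. A scaling phase turns a $6\varepsilon$-optimal assignment into a $3\varepsilon$-optimal one. It uses two operations at a source $u$. In both, the base is restored by Lemma 2.1.

**Relabel($u$):** Applicable when every arc at $u$ has slack at least $\varepsilon$. Decrease $x(u)$ by $\varepsilon$ and restore $B^+$.

**Bid($u,v$):** Applicable when $s(u,v)<\varepsilon$. Increase $y(v)$ by $\varepsilon$ and restore $B^-$. If now $v\in B^-$, the bid *succeeds*. In that case remove from $M$ the arc, if any, at $v$ or at the vertex that left $B^-$, add $(u,v)$ to $M$, and increase $y(v)$ by $\varepsilon$ once more.

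**Procedure Auction**

**Input:** An assignment $(B_0^+,M_0,B_0^-)$ that is $6\varepsilon$-optimal for $(x_0,y_0)$.

**Output:** A $3\varepsilon$-optimal partial assignment and its potential.

**Step 1:** Keep the bases and the potential, and put $M=\emptyset$.

**Step 2:** While some source $u$ has been relabeled fewer than $L$ times, perform applicable bids at $u$ until one succeeds or none is applicable. In the latter case perform Relabel($u$).

(End)

**Lemma 5.1:** *Auction maintains $3\varepsilon$-optimality. It performs at most $L|V^+|$ relabelings and $(L+1)|V^-|$ bids, of which at most $r(L+3)$ succeed. It ends with at most $9\sqrt r$ sources.*

**Proof:** The first assertion follows from the definitions of the operations.

Before a bid on $v$ we have $y(v)-y_0(v)<(L+1)\varepsilon$, because the initial slacks are nonnegative. This bounds the number of bids and gives $y\le y_0+(L+3)\varepsilon$. The quantity $\hat\omega^-(y)$ never decreases, and it gains at least $\varepsilon$ in each successful bid. This bounds the number of successes.

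At the end, $B^\pm$ are at least as good as $B_0^\pm$ under $(x,y)$, and $s\ge0$ on $M_0$. So $\hat\omega^+(x)+\hat\omega^-(y)$ is at least the value of the input assignment, which is at least $\hat\omega^+(x_0)+\hat\omega^-(y_0)-6\varepsilon r$. Consequently,

$$(x-x_0)(B^+)+(y-y_0)(B^-)\ge-6\varepsilon r.$$

The two ends of an arc of $M$ contribute at most $3\varepsilon$ to the left side, and each source contributes $-L\varepsilon$. A sink has never received a bid, so it contributes zero. Hence there are at most $9r/L$ sources. □

**Lemma 5.2:** *A $\delta$-optimal partial assignment with $k$ sources can be turned into a $\delta$-optimal assignment by $k$ shortest path computations. Each takes $O(nr)$ queries and $O(n^2)$ time.*

**Proof:** Raise the weight of each arc of $M$ by its slack. The partial assignment becomes 0-optimal.

We use two facts about ordinary matroids [11], [8, Lemmas 7.4 and 7.6]. If an assignment exists, a sink is reachable from a source in the auxiliary network. Performing the exchanges along such a path with the fewest arcs gives a partial assignment with one more arc.

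Let $d$ be the distance from the sources, truncated at the distance of the nearest sink. Replace $(x,y)$ by $(x+d,y-d)$. All lengths remain nonnegative, and some source-to-sink path has length zero. The arcs of length zero form the auxiliary network of the zero-slack arcs and the two matroids of maximizers from (V2). Augmenting in that network preserves 0-optimality.

After $k$ augmentations, restore the weights. This raises each slack by at most $\delta$. □

**Theorem 5.3:** *The valuated independent assignment problem with integer data can be solved deterministically with $O(nr^{3/2}\log n\log(rC))$ value queries, in polynomial time. Alternatively, it can be solved in $O(\sqrt r\,n^2\log(rC))$ time when a query has unit cost.*

**Proof:** Start with the extra arcs of Section 3. Let $x$ be $3C$ on the given base and $C$ elsewhere. Let $y$ be $2C$ on the given base and $0$ elsewhere. This assignment is $O(rC)$-optimal, so $O(\log(rC))$ phases suffice.

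A phase consists of $O(n\sqrt r)$ operations and $O(\sqrt r)$ shortest path computations. A bid takes $O(r)$ queries. A relabeling takes $O(n)$ queries by direct search, and an applicable operation is found in $O(n)$ time. This gives the second bound.

For the first bound, maintain $B^+$ by Lemma 2.3, breaking ties in favor of $B_0^+$. A relabeling then takes $O(r\log n)$ queries. □

**Theorem 5.4:** *Let $m$ buyers have monotone gross substitutes valuations $v_i$ on $k$ items, with integer values at most $C$ and $v_i(\emptyset)=0$. A Walrasian equilibrium can be computed deterministically in polynomial time with $O(mk+k^{5/2}\log(kC))$ value queries.*

**Proof:** Let $V^+$ be the set of items, with $V^+$ as its only base. Let $V^-$ consist of the pairs $(i,j)$ of a buyer and an item, and join $j$ to every $(i,j)$ with weight zero. For $|X|=k$ put $\omega^-(X)=\sum_iv_i(X_i)$, where $X_i=\{j\mid(i,j)\in X\}$. This is a valuated matroid of rank $k$ [7], [15], and assignments correspond to allocations of all items.

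Query all singletons once. For the current base $X=B^-$ and an item $j$, the exchanges that bring in some $(i,j)$ are determined by the values of $v_i$ at $X_i$, $X_i+j$, $X_i-j'$ and $X_i-j'+j$, where $j'\in X_i$. Since $\sum_i|X_i|=k$, these require only $O(k)$ new queries.

Thus one iteration of Step 2 costs $O(k)$ queries. Each iteration ends in a relabeling or a successful bid, so there are $O(k^{3/2})$ of them by Lemma 5.1. An auxiliary network costs $O(k^2)$ queries. We obtain an optimal allocation within the stated bound.

Walrasian prices exist for this allocation [12], [9]. They are exactly the prices at which no buyer gains by adding, dropping or swapping one item [9]. This is a system of difference constraints determined by $O(k^2)$ further queries. □

## 6. A Cost-Scaling Framework for Small Rank

We now consider valuated matroid intersection on a set $E$ of $n$ elements, and write $\Omega=\omega^++\omega^-$. A general network reduces to this case by taking its arcs as elements: replace each vertex by parallel copies, one per arc, and add $w$ to $\omega^+$.

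Applying this reduction with the extra arcs of Section 3, we may assume that a common base is known. Delete every element that is a loop on either side, and multiply all values by $r+1$. Let $C$ again denote the bound on the values. These steps add $r$ elements and multiply $C$ by a polynomial in $r$.

A *$\Delta$-state* consists of a common base $B$ and the restriction to $B$ of a vector $z\in\mathbf R^E$ such that

$$\hat\omega^+(z)+\hat\omega^-(-z)\le\Omega(B)+\Delta.\tag{6.1}$$

The algorithm never computes the other entries of $z$.

**Algorithm Intersection**

**Step 1:** Start with the known common base, $z=0$, and the power of two $\Delta\in[4C,8C)$.

**Step 2:** While $\Delta>1$, use procedure Refine to obtain a $(\Delta/2)$-state, and halve $\Delta$.

**Step 3:** Let $\alpha^\pm$ be the closure of $B$ in $\omega^\pm$ with prices $\pm z$. If $B$ is a common base and $\alpha^++\alpha^-\ge-1$ on $E$, output $B$. Otherwise start again.

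(End)

For a $\Delta$-state, $e\in E$ and $b,b'\in B$, inequality (6.1) gives

$$\omega^+(B-b+e)+\omega^-(B-b'+e)-\Omega(B)\le\Delta+z(b)-z(b').\tag{6.2}$$

**Lemma 6.1:** *A 1-state passes the test in Step 3, and every output is optimal.*

**Proof:** The first assertion follows from (2.2) and (6.2). If the test is passed, every common base $X$ satisfies
$$\Omega(X)\le\hat\omega^+(\alpha^+)+\hat\omega^-(\alpha^-)+r=\Omega(B)+r.$$
All values are multiples of $r+1$, so $B$ is optimal. □

Refine works with a growing *core* $Q$, where $B\subseteq Q\subseteq E$. The *core network* is the intersection network restricted to $Q$, with an *artificial arc* $(b,b')$ for all $b,b'\in B$, of weight

$$\lambda(b,b')=\min\{4C,\ \lfloor z(b)-z(b')\rfloor-2\Delta\}.$$

By (3.1) with the potential $(z,-z)$, an assignment that uses an artificial arc has value at most $\Omega(B)-\Delta$. So an optimal assignment of the core network is a common base $G$ with $\Omega(B)\le\Omega(G)\le\Omega(B)+\Delta$.

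To *solve the core*, find $G$ by Theorem 5.3 and build its auxiliary network for the zero potential. By Theorem 3.1 it has no negative cycle. Let $d(v)$ be the least length of a path ending at $v$, the empty path included. Then $G$ is 0-optimal for $(x,y)=(d,-d)$.

A simple path has at most $r$ reverse arcs, each of length zero. They divide it into pieces of at most three arcs, and each arc has length at least $-4C$. Hence $x$ and $y$ are integral and bounded by $D=12(r+1)C$.

Let $\alpha^+$ and $\alpha^-$ be the closures of $G$ with prices $x$ and $y$. Since $y=-x$ on $G$, they are determined by the *record* $(G,x|_G)$. By Lemma 2.2(i),

$$\hat\omega^+(\alpha^+)+\hat\omega^-(\alpha^-)=\Omega(G).\tag{6.3}$$

**Lemma 6.2:** *We have $\alpha^++\alpha^-\ge0$ on $Q$ and $\alpha^++\alpha^-\ge-3\Delta$ on $E$. Moreover, $\gamma_B(\alpha^+)\le\Delta$ in $\omega^+$.*

**Proof:** Lemma 2.2(ii) gives the first assertion. It also gives $\alpha^+(b)+\alpha^-(b')\ge\lambda(b,b')$ for $b,b'\in B$.

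For $e\in E$, apply Lemma 2.2(iii) with $X=B$ on both sides, obtaining $b$ and $b'$. Then $\alpha^+(e)+\alpha^-(e)$ is at least $\lambda(b,b')$ minus the left side of (6.2). That left side is an integer and is at most $4C$, so it is at most $\lambda(b,b')+3\Delta$.

Finally, (6.3) and the first assertion show that the two gaps $\gamma_B(\alpha^\pm)$ sum to at most $\Omega(G)-\Omega(B)\le\Delta$. □

## 7. The Refinement of a State

Let $h=c_0\lceil\log_2(2nC)\rceil$, where $c_0$ is a sufficiently large integer constant. Put
$$T=128rh,\qquad J=2048h\lceil\Gamma\rceil,\qquad H=\lceil\log_2n\rceil+1,$$
with $\Gamma$ from Theorem 4.1. The *meshes* are $R_i=2^i\cdot4\Delta$ for $0\le i\le i^*$, where $i^*$ is the least integer with $2^{i^*}\ge64\Gamma T$.

Refine runs for $T$ rounds. For the closures of round $t$ we write $\alpha_t=\alpha^+$ and $\beta_t=-\alpha^-$. The *violation* of $e$ is $(\beta_t(e)-\alpha_t(e))_+$, and its *surplus* is $(\alpha_t(e)-\beta_t(e))_+$. Violated elements are sought by *sieves*, which are described below.

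**Procedure Refine**

**Input:** A $\Delta$-state $(B,z|_B)$.

**Output:** A $(\Delta/2)$-state, with high probability.

**Step 1:** Put $Q=B$ and create $J$ sieves of each mesh. Give each element an independent random *quota* in $\{1,\dots,H\}$, with $\Pr[\text{quota}\le j]=2^{j-H}$ for $1\le j\le H$.

**Step 2:** For $t=1,\dots,T$, solve the core and run one round of every sieve. Add to $Q$ each element for which the number of rounds in which it has been caught now equals its quota.

**Step 3:** Output the last base $G$, and the restriction to $G$ of $z'=\frac1T\sum_t\beta_t$.

(End)

**A sieve of mesh $R$.** Put $a_t=\alpha_t-\alpha_1$ and $b_t=\beta_t-\alpha_1$. An *expert* is a pair $(b,c)$, where $b\in B$ and $c\in[-R,R]$ is a multiple of $R/(16T)$. There are $O(rT)$ experts.

In each round the sieve draws a fresh uniform $\theta\in[0,R)$. It writes $[\xi]$ for the least point of $\theta+R\mathbf Z$ that is at least $\xi$. The *label* of an element $e$ is $[a_t(e)]$, and that of an expert $(b,c)$ is $[a_t(b)+c]$.

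The experts and the *live* elements are partitioned into *classes*, each containing at least one expert. Initially all elements are live and there is one class. In each round, every class is processed as follows.

1. Its *guess* $j$ is a most frequent label among its experts.
2. Every element $e$ of the class with $[a_t(e)]<j$ or $b_t(e)>j$ is *inspected*: we compute $a_t(e)$ and $b_t(e)$. It is *caught* if $b_t(e)>[a_t(e)]$.
3. The experts are split according to their labels. Uninspected elements join the experts with label $j$. An inspected element joins those with its own label, and ceases to be live if there are none.

Every live element with $b_t(e)>[a_t(e)]$ is inspected, whatever the guess. By Lemma 6.2, a violation $v$ is at most $3\Delta<R$. So a live element with violation $v$ is caught with probability $v/R$. Core elements are never caught, and hence no element is caught in more than $H$ rounds.

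Let $V(e)$ and $S(e)$ be the sums of the violations and of the surpluses of $e$ over all rounds. Define $\operatorname{dev}$ by (4.1), using the input base $B$.

**Lemma 7.1:** *With probability at least $1-2^{-h/2}$, every $e\in E$ satisfies*
$$V(e)\le32h\Delta+\frac{\operatorname{dev}(e)+S(e)}{4\Gamma}.$$

**Proof:** Let $Y$ be a sum of indicators revealed one at a time, and let $\mu$ be the sum of their conditional expectations. The partial sums make $\exp(Y-2\mu)$ and $\exp(\mu/2-Y)$ supermartingales. So, except with probability $2\exp(-h)$,

$$Y\le2\mu+h\quad\text{and}\quad\mu\le2(Y+h).\tag{7.1}$$

Consider an element $e$ and an expert $(b,c)$ of a sieve. Call round $t$ *bad* if their labels differ or $[b_t(e)]<[a_t(e)]$. The vectors $\alpha_t,\beta_t$ are determined before $\theta$ is drawn. So the conditional probability of a bad round is at most

$$\frac{|a_t(e)-a_t(b)-c|+(\alpha_t(e)-\beta_t(e))_+}{R}.$$

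If no round is bad, then $e$ stays in the class of the expert and remains live. Indeed, in a round that is not bad, a guess different from the label of $e$ causes an inspection.

We apply (7.1) to two families of counts. The first counts the bad rounds over all $J$ sieves of a mesh, for each element, mesh and expert. The second counts the rounds in which an element is caught. There are polynomially many counts in $n$ and $h$, so for large $c_0$ all these inequalities hold with the stated probability.

Put $F=\operatorname{dev}(e)+S(e)$. If $16F>R_{i^*}$, then $V(e)\le TR_0\le F/(4\Gamma)$ and we are done. Otherwise let $R$ be the least mesh with $R\ge16F$. Then $R\le\max\{R_0,32F\}$.

Let $(b,c^*)$ attain the minimum in (4.1). The term for $t=1$ shows that $c^*+\alpha_1(b)-\alpha_1(e)$ has absolute value at most $R/16$. Round this number to a multiple $c$ of $R/(16T)$. Then $(b,c)$ is an expert, and
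$$\sum_t|a_t(e)-a_t(b)-c|+S(e)\le F+R/16\le R/8.$$
By (7.1), the $J$ sieves of mesh $R$ have at most $J/4+h\le J/2$ bad rounds in total for this pair. So $e$ is live throughout in at least $J/2$ of them.

In a round with violation $v\le R_0$, the element is therefore caught with conditional probability at least
$$1-\exp\Big(-\frac{vJ}{2R}\Big)\ge\frac v2\min\Big\{\frac1{R_0},\frac J{2R}\Big\}.$$
It is caught in at most $H\le h$ rounds, so by (7.1) these probabilities sum to at most $4h$. Hence
$$V(e)\le8h\max\{R_0,2R/J\}\le8hR_0+512hF/J,$$
which gives the assertion. □

**Lemma 7.2:** *If the inequalities of Lemma 7.1 hold, Refine outputs a $(\Delta/2)$-state.*

**Proof:** Since $\Gamma\ge1$, each element satisfies
$$\sum_t\beta_t(e)=\sum_t\alpha_t(e)+V(e)-S(e)\le\sum_t\alpha_t(e)+32h\Delta+\frac{\operatorname{dev}(e)}{4\Gamma}.$$
Let $X$ be any base of $\omega^+$. Sum over $X$ and apply Theorem 4.1:

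$$T\big(\omega^+(X)+z'(X)\big)\le\sum_t\big(\hat\omega^+(\alpha_t)-\gamma_X(\alpha_t)\big)+\frac14\sum_t\big(\gamma_B(\alpha_t)+\gamma_X(\alpha_t)\big)+32rh\Delta.$$

The terms $\gamma_X(\alpha_t)$ have a negative total coefficient and may be dropped. We have $\gamma_B(\alpha_t)\le\Delta$ by Lemma 6.2, and $32rh=T/4$. Thus
$$\hat\omega^+(z')\le\frac1T\sum_t\hat\omega^+(\alpha_t)+\frac\Delta2.$$
By convexity, $\hat\omega^-(-z')\le\frac1T\sum_t\hat\omega^-(-\beta_t)$. Add these two inequalities and use (6.3). The core only grows, so its optimum value is largest in the last round. This proves (6.1) for the output, with $\Delta/2$ in place of $\Delta$. □

## 8. The Complexity of the Algorithm

**Lemma 8.1:** *With probability at least $1-3\cdot2^{-h}$, Refine adds fewer than*
$$N=rT\log_2(n(2D+1))+h=O(r^2h^2)$$
*elements to the core.*

**Proof:** Fix all the shifts $\theta$. There are at most $2^{N-h}$ sequences of $T$ records. A sequence determines the behavior of all sieves, and hence the number $c(e)$ of rounds in which each $e$ is caught.

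Fix a sequence. It can be the actual one only if $c(e)\le\text{quota}(e)$ for all $e$. In that case the added elements are those for which equality holds. Let $Y_e$ be $1$, $2$ or $0$ according as the quota is greater than, equal to or less than $c(e)$.

For $2\le j\le H$ we have $\Pr[\text{quota}=j]=\Pr[\text{quota}<j]$. So $\mathbf EY_e\le1$ unless $c(e)=1$, in which case $\mathbf EY_e\le1+1/n$. By independence, $\mathbf E\prod_eY_e<3$.

By Markov's inequality, the fixed sequence occurs with at least $N$ additions with probability at most $3\cdot2^{-N}$. Sum over all sequences. □

**Theorem 8.2:** *Let two valuated matroids of rank $r$ on $n$ elements have integer finite values in $[-C,C]$, and let each be given by a value oracle and one base. A Las Vegas algorithm finds a common base of maximum total value, or reports that none exists, with*
$$(nr+r^5)\log^{O(1)}(nC)$$
*queries in expectation and in expected polynomial time. The same holds for the valuated independent assignment problem, with $n$ the number of arcs.*

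**Proof:** We first bound the queries of one sieve. For each class, keep its elements in two structures of Lemma 2.3: one for $\omega^+$ with weights $\alpha_1$, and one for $\omega^-$ with weights $-\alpha_1$. Initializing them takes $O(nr\log n)$ queries.

For a guess $j$, the two conditions for inspection are
$$\alpha^+(e)-\alpha_1(e)\le j-R\qquad\text{and}\qquad\alpha^-(e)+\alpha_1(e)<-j.$$
By Lemma 2.3(ii), if an element of the class meets one of them, then so does a generator of the corresponding structure.

Test the generators, with $O(r)$ queries each. Delete any that meets a condition from both structures, and test the new generators, until none meets a condition. The remaining structures pass to the class with label $j$. Each deleted element that is still live is inserted into its new class. A class therefore costs $O(r^2)$ queries per round, plus $O(r\log n)$ per inspection.

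An inspected element is either caught or has a label different from the guess. The first happens in at most $H$ rounds. In the second case the element moves to a class with at most half as many experts, or ceases to be live. So each element is inspected $O(h)$ times.

There are $O(rT)$ classes and $T$ rounds, so a sieve uses $O(nrh^2+r^5h^2)$ queries. There are $h^{O(1)}$ sieves.

On the event of Lemma 8.1, the core has $O(r^2h^2)$ elements. The entries of $z$ on $B$ are averages of closures, so they are bounded by $D+2C$. The artificial weights are therefore $O(rC)$ in absolute value. By Theorem 5.3, solving the core $T$ times takes $r^{9/2}h^{O(1)}$ queries. Step 3 of Refine takes $O(r^2T)$ queries, and the final test takes $O(nr)$.

Algorithm Intersection calls Refine $O(\log C)$ times. For large $c_0$, with probability at least $1/2$ the events of Lemmas 7.1 and 8.1 hold in all these calls. The algorithm then reaches a 1-state within the stated number of queries and in polynomial time.

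Abandon any trial that exceeds these bounds or produces an invalid base. The expected number of trials is at most two, and the output is always optimal by Lemma 6.1. □

**Theorem 8.3:** *Every randomized algorithm for valuated matroid intersection with success probability at least $2/3$ needs $\Omega(r(n-r))$ value queries in the worst case, even for $C=1$. Hence Theorem 8.2 is optimal up to a factor $\log^{O(1)}(nC)$ whenever $n\ge\max\{2,r^4\}$.*

**Proof:** Fix a set $B_0$ of size $r$, and give it as the known base on both sides. Choose $b\in B_0$ and $e\notin B_0$ uniformly. Let $\omega^+$ have only the bases $B_0$ and $B_0-b+e$, with values $0$ and $1$. Let $\omega^-$ be zero on all $r$-sets.

The unique optimum is $B_0-b+e$. The answer to every other query is independent of $(b,e)$. The algorithm must therefore search for one marked set among $r(n-r)$. □

## References

[1] S. Assadi: A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *Proceedings of SOSA* (2024) 337-354.

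[2] S. J. Berkowitz: On some relationships between monotone and non-monotone circuit complexity. Technical Report, University of Toronto (1982).

[3] K. L. Clarkson: Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* **42** (1995) 488-499.

[4] A. W. M. Dress and W. Wenzel: Valuated matroids. *Advances in Mathematics* **93** (1992) 214-250.

[5] A. Ene and H. L. Nguyen: A faster scaling algorithm for maximum weight matroid intersection. arXiv:2611.15822 (2026).

[6] D. Eppstein, Z. Galil, G. F. Italiano and A. Nissenzweig: Sparsification: a technique for speeding up dynamic graph algorithms. *Journal of the ACM* **44** (1997) 669-696.

[7] S. Fujishige and Z. Yang: A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* **28** (2003) 463-469.

[8] S. Fujishige and X. Zhang: An efficient cost scaling algorithm for the independent assignment problem. *Journal of the Operations Research Society of Japan* **38** (1995) 124-136.

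[9] F. Gul and E. Stacchetti: Walrasian equilibrium with gross substitutes. *Journal of Economic Theory* **87** (1999) 95-124.

[10] K. Murota: Valuated matroid intersection II: algorithms. *SIAM Journal on Discrete Mathematics* **9** (1996) 562-576.

[11] M. Iri and N. Tomizawa: An algorithm for finding an optimal "independent assignment". *Journal of the Operations Research Society of Japan* **19** (1976) 32-57.

[12] A. S. Kelso and V. P. Crawford: Job matching, coalition formation, and gross substitutes. *Econometrica* **50** (1982) 1483-1504.

[13] N. Littlestone: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2** (1988) 285-318.

[14] K. Murota: Valuated matroid intersection I: optimality criteria. *SIAM Journal on Discrete Mathematics* **9** (1996) 545-561. (The augmenting algorithm is in [10].)

[15] K. Murota: *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

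[16] J. B. Orlin and R. K. Ahuja: New scaling algorithms for the assignment and minimum mean cycle problems. *Mathematical Programming* **54** (1992) 41-56.

[17] R. Paes Leme and S. C. Wong: Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032.

[18] K. Quanrud: Adaptive sparsification for matroid intersection. *Proceedings of ICALP* (2024) 118:1-118:20.

[19] A. A. Razborov: On submodular complexity measures. *Boolean Function Complexity* (M. S. Paterson, ed., Cambridge University Press, 1992) 76-83.

[20] M. Shigeno and S. Iwata: A dual approximation approach to weighted matroid intersection. *Operations Research Letters* **18** (1995) 153-156.

[21] T.-W. Tu: Subquadratic weighted matroid intersection under rank oracles. *Proceedings of ISAAC* (2022) 63:1-63:14.
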